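# A SHARP EXISTENCE CRITERION FOR WORST-CASE ROBUST OPTIMAL CONTROL IN THE LEADING COEFFICIENT OF ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case robust control problems are considered for elliptic Dirichlet problems in dimension $N\ge2$. The control determines the conductivity only up to a tolerance interval, whose end points are $C^2$ functions of the control. Two explicit differential inequalities are shown to be necessary and sufficient for the existence of a solution for all loads, all weakly closed control constraints and all weakly lower semi-continuous objectives of control, temperatures and fluxes. In particular, a suitably shaped uncertainty removes the classical non-existence phenomenon for control in the coefficients. For scalar conductivities the criterion depends on the dimension and on the number of load cases. The main tool is an intermediate value theorem for H-convergence.

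## 1 Introduction

The conductivity of a manufactured body is known only within a tolerance, and this tolerance depends on the design. A designer who wants a guarantee is led to the problem

$$\min_{u\in U_{\rm ad}}\ \varphi(u),\qquad \varphi(u)=\sup_{A\in P_{\rm ad}(u)} f(u,S(A)).\tag{1.1}$$

Here $S(A)=(y_i,A\nabla y_i)_{i=1}^\ell$ collects the temperatures and fluxes of $\ell$ load cases,

$$-\operatorname{div}(A\nabla y_i)+d_i(x,y_i)=0\ \text{ in }\Omega\subset\mathbb R^N,\qquad y_i=g_i\ \text{ on }\Gamma=\partial\Omega.\tag{1.2}$$

The control $u$ selects an interval $[\alpha(u(x)),\beta(u(x))]$ at each point, and an opponent then picks the conductivity. We study the *tensor model* and the *scalar model*, given respectively by

$$P_{\rm ad}(u)=\{A=A^\top:\ \alpha(u)I\le A\le\beta(u)I\ \text{ a.e.}\},\tag{1.3a}$$

$$P_{\rm ad}(u)=\{pI:\ \alpha(u)\le p\le\beta(u)\ \text{ a.e.}\}.\tag{1.3b}$$

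Herzog and Schmidt [2011], building on Hogan [1973], showed that existence in worst-case problems follows from inner semi-continuity of the opponent's feasible set along *weakly* convergent controls. In their applications, control and uncertainty act in the boundary condition. Their conditions are sufficient ones. They also pointed out two obstacles: simple pointwise constraints can destroy inner semi-continuity, and it is hard to verify for sets defined implicitly through the state.

The leading coefficient is harder, because $S$ is not weakly continuous. Even without uncertainty, solutions need not exist (Murat [1977]). One usually enlarges the class of designs by composites, see Murat and Tartar [1985] and Allaire [2002], or imposes Cesari-type conditions, see Li and Lou [2011]. Uncertain *loads* are treated by Cherkaev and Cherkaeva [1999] and by Alphonse et al. [2026], who obtain relaxed designs. Worst-case design under uncertain *material properties* has been studied after linearization (Allaire and Dapogny [2014]) and after filtering and discretization (Greifenstein and Stingl [2018]). We are not aware of an existence theory for (1.1) itself, where both players may create microstructure.

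Our main result, Theorem 2.9, decides when (1.1) is solvable for all data. Let $N\ge2$ and let $0<\alpha<\beta$ be of class $C^2$ on a compact convex set of control values. The necessary and sufficient condition is that, along every line in that set,

$$(\beta-\alpha)\,\alpha''+2k\,(\alpha')^2\le0,\qquad \Big(\frac1\alpha-\frac1\beta\Big)\Big(\frac1\beta\Big)''+2k\,\Big(\Big(\frac1\beta\Big)'\Big)^2\le0,\tag{$C_k$}$$

where

$$k=0\ \text{ in the tensor model},\qquad k=\min\{\ell,N-1\}\ \text{ in the scalar model}.\tag{1.4}$$

Thus the interval of conductivities and the interval of resistivities must obey the same inequality. Condition $(C_k)$ is also equivalent to weak-weak inner semi-continuity of the set of states. For this class of problems, the sufficient condition of Herzog and Schmidt is therefore necessary as well.

Under $(C_k)$, the opponent can undo the effect of any microstructure of the designer, whatever its geometry. We prove this by a fixed point argument (Theorem 2.4) that never computes the effective tensor of that microstructure. If $(C_k)$ fails, we construct a problem with an affine objective and no solution, although other objectives may still admit one. Section 3 determines how wide the tolerance has to be, treats implicit temperature dependent tolerances for one load case, and discusses implementation errors.

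A small example shows the effect. Let $0\le u\le1$. The exact law $A=(1+u)I$ leads to problems without solution. Now let

$$\alpha(u)=1+u,\qquad \beta(u)=\frac{2.3}{2-u},$$

so that $\beta$ exceeds $\alpha$ by at most 15%. Since $\alpha$ and $1/\beta$ are affine, $(C_0)$ holds, and every problem (1.1) in the tensor model has a solution, without relaxation or regularization. In the scalar model the same interval does not suffice.

## 2 Weak Lower Semi-Continuity under Oscillating Controls

We fix $\Omega$, $\ell$, $\alpha$, $\beta$ and one of the models (1.3), and define $k$ by (1.4). Semi-continuity is understood sequentially. Primes denote derivatives with respect to $u$ along a line, and $\langle\cdot\rangle$ is the mean value over $\Omega$.

**Assumption 2.1.**

- (A1) *$\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain and $N\ge2$. The set $U\subset\mathbb R^m$ is compact and convex and has interior points. We put $\mathcal U=\{u\in L^2(\Omega)^m: u(x)\in U\text{ a.e.}\}$.*
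- (A2) *$\alpha$ and $\beta$ are of class $C^2$ near $U$, and $0<\lambda\le\alpha<\beta\le\Lambda$ on $U$.*

*The remaining data range over the following classes.*

- (D1) *Loads: $g_i\in H^1(\Omega)$, and $d_i$ is a Carathéodory function, non-decreasing in $y$, with $|d_i(x,y)|\le d_0(x)+C|y|$ for some $d_0\in L^2(\Omega)$.*
- (D2) *Objectives: $f:\mathcal U\times\mathcal Z\to\mathbb R\cup\{+\infty\}$ is weakly lower semi-continuous, where $\mathcal Z=(H^1(\Omega)\times L^2(\Omega)^N)^\ell$.*
- (D3) *Admissible sets: $U_{\rm ad}\subset\mathcal U$ is non-empty and weakly closed.*

This covers tracking terms, convex control costs, volume constraints, and pointwise temperature bounds imposed in every scenario.

Let $\mathcal M$ be the set of measurable symmetric matrix fields with $\lambda I\le A\le\Lambda I$. By monotonicity, (1.2) is uniquely solvable for $A\in\mathcal M$, and $S(\mathcal M)$ is bounded in $\mathcal Z$. The weak topology on $S(\mathcal M)$ is therefore metrizable. We take the state as the lower-level variable and write $Z(u)=S(P_{\rm ad}(u))$.

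**Definition 2.2** (see [Herzog and Schmidt, 2011, Section 2.1])**.** *The map $Z$ is **weakly-weakly inner semi-continuous** if, whenever $u_n\rightharpoonup\bar u$ in $\mathcal U$ and $\bar z\in Z(\bar u)$, there are $z_n\in Z(u_n)$ with $z_n\rightharpoonup\bar z$.*

### 2.1. Properties of H-Convergence

We use the following standard facts, see Tartar [2009] and [Allaire, 2002, Chapters 1 and 2]. For the $L^1$ statement in (H4), see also Boccardo and Murat [1982] and Braides et al. [2024]. Fact (H5) is the formula for sequential laminates of Tartar [1985].

- (H1) H-convergence is induced by a metric $d_H$ for which $\mathcal M$ is compact. If $A_n\xrightarrow{H}A$, $y_n\rightharpoonup y$ in $H^1(\Omega)$ and $\operatorname{div}(A_n\nabla y_n)$ converges strongly in $H^{-1}(\Omega)$, then $A_n\nabla y_n\rightharpoonup A\nabla y$ in $L^2(\Omega)^N$.
- (H2) If two H-convergent sequences agree on an open set, so do their limits.
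- (H3) If $A_n\xrightarrow{H}A$, $A_n\rightharpoonup A^+$ and $A_n^{-1}\rightharpoonup R$, then $A\le A^+$ and $A^{-1}\le R$.
- (H4) If $A_n\xrightarrow{H}A$ and $B_n\xrightarrow{H}B$, then $\|A-B\|_{L^\infty}\le\frac\Lambda\lambda\sup_n\|A_n-B_n\|_{L^\infty}$. If $\|A_n-B_n\|_{L^1}\to0$, then $A=B$.
- (H5) Let $\lambda\le p_0<b<p_1\le\Lambda$. A constant symmetric matrix whose eigenvalues $a_i\in(p_0,b]$ satisfy
$$p_0\sum_{i=1}^N\frac{b-a_i}{a_i-p_0}=p_1-b$$
is an H-limit of scalar fields taking only the values $p_0$ and $p_1$.

By a *step function* we mean a function that is constant on each of finitely many disjoint open sets covering $\Omega$ up to a null set. By (H1) and (H2), H-convergent sequences can be glued along such sets.

**Lemma 2.3.** *The map $S$ is continuous from $(\mathcal M,d_H)$ to $\mathcal Z$ with the weak topology. If $\|A_n-B_n\|_{L^1}\to0$, then $d_H(A_n,B_n)\to0$ and $S(A_n)-S(B_n)\rightharpoonup0$.*

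*Proof.* Let $A_n\xrightarrow{H}A$. Along a subsequence, the temperatures converge weakly in $H^1$ and strongly in $L^2$. The terms $d_i$ then converge in $L^2$, so (H1) and uniqueness identify the limit of $S(A_n)$ as $S(A)$. The other claims follow from compactness and (H4). □

### 2.2. An Intermediate Value Theorem

**Theorem 2.4.** *Let $a_n,b_n$ be measurable functions with $\lambda\le a_n\le b_n\le\Lambda$. Suppose that $a_n\rightharpoonup\bar a$ and $1/b_n\rightharpoonup1/\bar b$ in $L^2(\Omega)$. Then every $\bar A\in\mathcal M$ with $\bar aI\le\bar A\le\bar bI$ is the H-limit of a sequence $A_n\in\mathcal M$ with $a_nI\le A_n\le b_nI$.*

*Proof.* Let $\mathcal I_n=\{A\in\mathcal M:a_nI\le A\le b_nI\}$. We have to show $d_H(\bar A,\mathcal I_n)\to0$, and may therefore pass to subsequences.

*Step 1: A family of H-limits.* Let $\mathcal T$ be the compact convex set of symmetric matrices with $0\le\Theta\le I$. For $\Theta\in\mathcal T$ put

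$$A_n^\Theta=a_n(I-\Theta)+b_n\Theta\in\mathcal I_n.$$

Along a diagonal subsequence, $A_n^\Theta\xrightarrow{H}A^\Theta$ for all $\Theta$ in a countable dense set $\mathcal T_0\subset\mathcal T$. By (H4), for almost every $x$ the map $\Theta\mapsto A^\Theta(x)$ has Lipschitz constant at most $\Lambda^2/\lambda$ on $\mathcal T_0$. We extend it continuously to $\mathcal T$.

Diagonalizing $\Theta$ and using the convexity of $t\mapsto1/t$, we find

$$A_n^\Theta\le a_n(I-\Theta)+\Lambda\Theta,\qquad (A_n^\Theta)^{-1}\le\lambda^{-1}(I-\Theta)+b_n^{-1}\Theta.$$

By (H3) and continuity, for almost every $x$ and all $\Theta\in\mathcal T$,

$$A^\Theta\le\bar a\,(I-\Theta)+\Lambda\Theta,\qquad (A^\Theta)^{-1}\le\lambda^{-1}(I-\Theta)+\bar b^{-1}\Theta.\tag{2.1}$$

*Step 2: For each such $x$, some $\Theta\in\mathcal T$ satisfies $A^\Theta(x)=\bar A(x)$.* Let $\operatorname{proj}_{\mathcal T}$ be the projection in the Frobenius norm. By Brouwer's theorem, the map

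$$\Theta\mapsto\operatorname{proj}_{\mathcal T}\big(\Theta-A^\Theta(x)+\bar A(x)\big)$$

has a fixed point $\Theta$. With $D=A^\Theta(x)-\bar A(x)$, this means that $\Theta$ minimizes $\Theta'\mapsto\operatorname{tr}(D\Theta')$ over $\mathcal T$. Write the trace in an orthonormal eigenbasis of $D$. It follows that $\Theta\xi=0$ for eigenvectors $\xi$ with positive eigenvalue, and $\Theta\xi=\xi$ for those with negative eigenvalue.

Let $|\xi|=1$. In the first case, (2.1) gives

$$\xi\cdot A^\Theta\xi\le\bar a\le\xi\cdot\bar A\xi,$$

which contradicts $\xi\cdot D\xi>0$. In the second case, the Cauchy–Schwarz inequality and (2.1) give

$$\xi\cdot A^\Theta\xi\ge\big(\xi\cdot(A^\Theta)^{-1}\xi\big)^{-1}\ge\bar b\ge\xi\cdot\bar A\xi,$$

which contradicts $\xi\cdot D\xi<0$. Hence $D=0$.

*Step 3: Gluing.* Let $\varepsilon>0$. By Step 2 and the Lipschitz bound, there is a finite list in $\mathcal T_0$ which, for almost every $x$, contains a $\Theta$ with $|A^\Theta(x)-\bar A(x)|\le\varepsilon$. Taking the first such entry is a measurable choice. We approximate it by a step function $\Theta(\cdot)$ with values in the list, so closely that $B_\varepsilon(x)=A^{\Theta(x)}(x)$ satisfies $\|B_\varepsilon-\bar A\|_{L^1}\le2\varepsilon|\Omega|$.

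The fields $A_n^{\Theta(\cdot)}\in\mathcal I_n$ H-converge to $B_\varepsilon$. Thus $\limsup_n d_H(\bar A,\mathcal I_n)\le d_H(\bar A,B_\varepsilon)$, and the right-hand side tends to zero with $\varepsilon$ by Lemma 2.3. □

### 2.3. Inner Semi-Continuity of the Set of States

In the scalar model, the opponent must build the tensors of Theorem 2.4 from isotropic material. This uses up part of the interval, and the next lemma says how much is enough. The idea of matching a tensor only on the gradients that actually occur goes back to Raitums [1978] and Tartar [1995].

**Lemma 2.5.** *Let $k=\min\{\ell,N-1\}$. Let $\alpha,a,b,\beta:\Omega\to[\lambda,\Lambda]$ be measurable with*

$$\alpha\le a\le b\le\beta,\qquad (a-\alpha)(\beta-b)\ge k\,\alpha\,(b-a).\tag{2.2}$$

*If $A\in\mathcal M$ and $aI\le A\le bI$, then $S(A)$ lies in the weak closure of $\{S(pI):\alpha\le p\le\beta\}$.*

*Proof.* We first arrange that at most $k$ eigenvalues of $A(x)$ differ from the largest one. This is automatic if $k=N-1$. Otherwise $k=\ell$. Put $B=bI-A$, let $\Pi(x)$ be the orthogonal projection onto the span of the vectors $B^{1/2}\nabla y_i(x)$, and set

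$$A'=bI-B^{1/2}\Pi B^{1/2}.$$

This field is measurable, $A\le A'\le bI$, and $bI-A'$ has rank at most $k$. Since $A'\nabla y_i=A\nabla y_i$, we have $S(A')=S(A)$, and we replace $A$ by $A'$.

Fix $x$, and let $a_i$ be the eigenvalues of $A(x)$ and $b'$ the largest. If they are not all equal, then $a<b$, hence $a>\alpha$ by (2.2), and

$$b'<p_1:=b'+\alpha\sum_i\frac{b'-a_i}{a_i-\alpha}\le b+k\alpha\,\frac{b-a}{a-\alpha}\le\beta.$$

By (H5), the constant matrix $A(x)$ is an H-limit of scalar fields with values in $[\alpha(x),\beta(x)]$. The same holds trivially if all eigenvalues are equal.

Approximate $(\alpha,\beta,A)$ in $L^1$ by step functions $(\alpha_j,\beta_j,A_j)$ whose values are taken from the range of this triple. Gluing gives $p_j$ with $\alpha_j\le p_j\le\beta_j$ and $d_H(p_jI,A_j)\le1/j$. Truncating $p_j$ to $[\alpha,\beta]$ changes it by $o(1)$ in $L^1$. Lemma 2.3 completes the proof. □

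For $k\ge1$ we write $\delta=\beta-\alpha$ and $\tilde p=p+(k-1)\alpha$. Thus $\tilde\alpha=k\alpha$ and $\tilde\beta=k\alpha+\delta$. Expanding the derivatives of $1/\beta$ turns $(C_k)$ into

$$\delta\alpha''+2k(\alpha')^2\le0,\qquad -\delta\beta''+2\tilde\beta\,(\beta')^2/\beta\le0.\tag{2.3}$$

In particular, $(C_k)$ implies $\alpha''\le0\le\beta''$. For $b\in[\alpha,\beta]$ define

$$\mu(b)=\alpha+\frac{k\alpha\,(b-\alpha)}{k\alpha+\beta-b}=\frac{\tilde\alpha\tilde\beta}{k\alpha+\beta-b}-(k-1)\alpha.$$

This function is strictly convex in $b$, and (2.2) holds with $a=\mu(b)$.

**Lemma 2.6.** *Let $k\ge1$ and assume $(C_k)$. For each $\tau\in[0,1]$, the function*

$$h_\tau(u)=\min_{\alpha(u)\le b\le\beta(u)}\Big\{\tau\mu(b)+\frac{1-\tau}b\Big\}$$

*is concave on $U$. Here $\mu$ is formed with $\alpha(u)$ and $\beta(u)$.*

*Proof.* Work on a segment in $U$ and fix a point $u^*$ of it. Write the minimizer at $u^*$ as $(1-\theta)\alpha+\theta\beta$, and keep $\theta$ fixed. Let $E$ denote the average over $p\in\{\alpha,\beta\}$ with weights $1-\theta$ and $\theta$. Define functions of $u$ by

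$$b=E[p],\qquad r=E[1/\tilde p],\qquad F=\tau\Big(\frac1r-(k-1)\alpha\Big)+\frac{1-\tau}b.$$

Since $1/r-(k-1)\alpha=\mu(b)$, we have $F\ge h_\tau$, with equality at $u^*$. We claim that $F''(u^*)\le0$.

For a positive function $v$ one has $v^2(1/v)''=-v''+2(v')^2/v$, which is convex in $(v,v',v'')$. Applying Jensen's inequality with $v=p$ and with $v=1/\tilde p$ yields

$$\Big(\frac1b\Big)''\le\frac1{b^2}E\Big[-p''+\frac{2(p')^2}p\Big],\qquad \Big(\frac1r\Big)''\le\frac1{r^2}E\Big[\frac{\tilde p''}{\tilde p^2}\Big]\le\frac1{r^2}E\Big[\frac{p''}{\tilde p^2}\Big]+(k-1)\alpha''.$$

The last step uses $\alpha''\le0$ and $E[\tilde p^{-2}]\ge r^2$. With $s=(1-\tau)/b^2$ and $t=\tau/r^2$ we obtain

$$F''\le E\Big[\Big(\frac t{\tilde p^2}-s\Big)p''+2s\,\frac{(p')^2}p\Big],\qquad \frac{\partial F}{\partial\theta}=\delta\Big(\frac t{\tilde\alpha\tilde\beta}-s\Big).$$

We now use the optimality of $\theta$ at $u^*$.

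- If $\theta<1$, then $t\ge s\tilde\alpha\tilde\beta$. As $\alpha''\le0$, the term with $p=\alpha$ is at most $(s/\tilde\alpha)\big(\delta\alpha''+2k(\alpha')^2\big)$.
- If $\theta>0$, then $t\le s\tilde\alpha\tilde\beta$. As $\beta''\ge0$, the term with $p=\beta$ is at most $(s/\tilde\alpha)\big(-\delta\beta''+2\tilde\beta(\beta')^2/\beta\big)$.

By (2.3), every term of positive weight is non-positive. This proves the claim.

If the continuous function $h_\tau$ were not concave, then $h_\tau-L-\varepsilon|u|^2$ would have an interior minimum $u^*$ on some segment, for some affine $L$ and some $\varepsilon>0$. The corresponding function $F-L-\varepsilon|u|^2$ would have a minimum there too. This forces $F''(u^*)>0$, a contradiction. □

For use in Section 3.2, the next result allows the bounds to depend on $x$.

**Proposition 2.7.** *Let $\alpha(x,u)$ and $\beta(x,u)$ be measurable in $x$. Suppose that (A2) and $(C_k)$ hold for almost every $x$, with fixed $\lambda,\Lambda$. Then $Z$ is weakly-weakly inner semi-continuous for all loads.*

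*Proof.* Let $u_n\rightharpoonup\bar u$ and $\bar A\in P_{\rm ad}(\bar u)$. We must show that the distance from $S(\bar A)$ to $Z(u_n)$, in a metric for the weak topology, tends to zero. We may pass to a subsequence that generates a Young measure $(\nu_x)$. Then $\nu_x$ has barycenter $\bar u(x)$, and $\psi(\cdot,u_n)\rightharpoonup\int\psi(\cdot,v)\,d\nu_\cdot(v)$ for every bounded Carathéodory function $\psi$.

*Case I: Tensor model.* By $(C_0)$, the functions $\alpha$ and $1/\beta$ are concave. For $a_n=\alpha(\cdot,u_n)$ and $b_n=\beta(\cdot,u_n)$, Jensen's inequality gives $\bar a\le\alpha(\cdot,\bar u)$ and $\bar b\ge\beta(\cdot,\bar u)$. Theorem 2.4 and Lemma 2.3 yield the claim.

*Case II: Scalar model.* Write $\bar A=\bar pI$. Let $b_\tau(x,v)$ be the minimizer in the definition of $h_\tau(x,v)$, and put $a_\tau=\mu(b_\tau)$. By strict convexity the minimizer is unique, so it is a continuous function of $(\tau,\alpha,\beta)$. Therefore

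$$\bar a_\tau(x)=\int a_\tau\,d\nu_x,\qquad \bar r_\tau(x)=\int\frac1{b_\tau}\,d\nu_x$$

are measurable in $x$ and continuous in $\tau$. Lemma 2.6, Jensen's inequality and $\mu(\bar p)\le\bar p$ give

$$\tau\bar a_\tau+(1-\tau)\bar r_\tau\le h_\tau(x,\bar u)\le\tau\bar p+\frac{1-\tau}{\bar p}\qquad\text{for all }\tau\in[0,1].$$

For almost every $x$, the closed sets $\{\tau:\bar a_\tau\le\bar p\}$ and $\{\tau:\bar r_\tau\le1/\bar p\}$ thus cover $[0,1]$. The first contains $1$ and the second contains $0$, so they intersect. By the measurable selection theorem, we can choose $\tau(x)$ measurably in the intersection.

Set $a_n=a_{\tau(x)}(x,u_n(x))$ and $b_n=b_{\tau(x)}(x,u_n(x))$. The limits in Theorem 2.4 then satisfy $\bar a\le\bar p\le\bar b$. We obtain fields with $a_nI\le A_n\le b_nI$ and $S(A_n)\rightharpoonup S(\bar A)$. By Lemma 2.5, each $S(A_n)$ has distance zero from $Z(u_n)$. □

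### 2.4. Problems without a Solution

**Proposition 2.8.** *Suppose that $(C_k)$ fails. Then there are a segment $\Sigma=[u_0,u_1]\subset U$, affine $g_i$, constant $d_i$ and a continuous affine objective $f$ such that $\varphi$ has no minimizer on $U_{\rm ad}=\{u\in\mathcal U:u(x)\in\Sigma\text{ a.e.}\}$.*

*Proof.* One of the inequalities fails along some line at an interior point $u^*$. Put $\sigma=\alpha$ if it is the first, and $\sigma=\beta$ if it is the second. On that line, $\sigma$ is not constant near $u^*$. So we can choose $\Sigma$ on the line, within any neighborhood of $u^*$, such that $\sigma(u_0)\ne\sigma(u_1)$. Load cases that are not used are set to zero.

In the first two cases below, $d_i=0$. Let $y_\xi$ be the temperature with boundary values $\xi\cdot x$. The matrix $\hat A$ defined by $\hat A\xi=\langle A\nabla y_\xi\rangle$ is symmetric, and

$$\xi\cdot\hat A\xi=\min\{\langle A\nabla y\cdot\nabla y\rangle:\ y-\xi\cdot x\in H^1_0(\Omega)\}.$$

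Let $b$ be the harmonic mean of $\sigma(u_0)$ and $\sigma(u_1)$. For $A=\sigma(u)I$, expanding the square gives

$$\hat A_{NN}=2b-\Big\langle\frac{b^2}{\sigma(u)}\Big\rangle+R(u),\qquad R(u)=\Big\langle\sigma(u)\Big|\nabla y_{e_N}-\frac{b\,e_N}{\sigma(u)}\Big|^2\Big\rangle.\tag{2.4}$$

If $R(u)=0$, then $\partial_1(y_{e_N}-x_N)=0$. Hence $y_{e_N}=x_N$ and $\sigma(u)\equiv b$. Consequently,

$$R(u)>0\quad\text{whenever }u\in\{u_0,u_1\}\text{ a.e.}\tag{2.5}$$

Let $v_n=v_n(x_N)$ be the control with period $1/n$ that equals $u_0$ on one half of each period and $u_1$ on the other. Then $s_n=b/\sigma(v_n)$ has mean one over a period. With $\chi_n=\min\{1,\sqrt n\operatorname{dist}(\cdot,\Gamma)\}$, the gradient of the test function $x_N+\chi_n\int_0^{x_N}(s_n-1)\,dt$ differs from $s_ne_N$ by $o(1)$ in $L^2$. Therefore

$$\hat A_{NN}\le\langle s_n^2A_{NN}\rangle+o(1)\quad\text{uniformly in }A\in\mathcal M.\tag{2.6}$$

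*Case I: Scalar model.* Put $\rho_0=\tilde\sigma^2/(\tilde\alpha\tilde\beta)$, evaluated at $u^*$. The failure of (2.3) says precisely that

$$(1-\rho)\sigma''+2\rho(\sigma')^2/\sigma>0\quad\text{at }u^*$$

for $\rho=\rho_0$. Fix a nearby $\rho>0$ for which this still holds, with $\rho<\rho_0$ if $\sigma=\alpha$ and $\rho>\rho_0$ if $\sigma=\beta$. Let $\alpha_*=\min_\Sigma\alpha$ and $c=(k-1)\alpha_*$, and define

$$F(v)=\sigma(v)+\frac{\rho b^2}{\sigma(v)},\qquad \Psi_v(p)=\frac{\rho b^2}{\sigma(v)^2}\,p+\frac{(\sigma(v)+c)^2}{p+c}.$$

As $\Sigma$ shrinks to $u^*$, the second derivative $F''$ tends to the positive number above, and $(\Psi_v(\beta)-\Psi_v(\alpha))/\delta$ tends to $\rho-\rho_0$, uniformly in $v\in\Sigma$. Moreover, $\Psi_v$ is convex. We can thus fix $\Sigma$ so that $F$ is strictly convex on it and

$$\Psi_v(p)\le\Psi_v(\sigma(v))\qquad\text{for }v\in\Sigma,\ \ \alpha(v)\le p\le\beta(v).\tag{2.7}$$

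Let $L$ be an affine function that agrees with $F$ at $u_0$ and $u_1$. We take the objective

$$f=\rho\hat A_{NN}-\frac1k\sum_{i=1}^k\hat A_{ii}+\langle L(u)\rangle.$$

It requires only $k\le\ell$ load cases, because

$$\hat A_{11}-k\rho\hat A_{NN}=(e_1-\sqrt{k\rho}\,e_N)\cdot\hat A\,(e_1+\sqrt{k\rho}\,e_N).$$

Against any $u\in U_{\rm ad}$ the opponent may play $A=\sigma(u)I$. Then $\hat A_{ii}\le\langle\sigma(u)\rangle$, and (2.4) gives

$$\varphi(u)\ge2\rho b+\langle L(u)-F(u)\rangle+\rho R(u)>2\rho b.$$

The strict inequality follows from (2.5) and the strict convexity of $F$.

It remains to show $\limsup\varphi(v_n)\le2\rho b$. We use the translation method of Lurie and Cherkaev [1984] and Tartar [1985]. Let $pI\in P_{\rm ad}(v_n)$ and $Y=(\partial_jy_{e_i})_{i,j\le k}$. The expression $(\operatorname{tr}Y)^2-\operatorname{tr}(Y^2)$ is a sum of $2\times2$ minors, so its mean is fixed by the boundary values and equals $k(k-1)$. Since $p\ge\alpha_*$,

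$$p|Y|^2+\alpha_*\big((\operatorname{tr}Y)^2-\operatorname{tr}(Y^2)\big)\ge(p-\alpha_*)|Y|^2+\alpha_*(\operatorname{tr}Y)^2\ge\frac{p+c}k(\operatorname{tr}Y)^2.$$

The function $t_n=\sigma(v_n)+c$ depends only on $x_N$, and $k<N$. Hence $\langle t_n\operatorname{tr}Y\rangle=k\langle t_n\rangle$, and

$$\frac1k\sum_{i=1}^k\hat A_{ii}\ge\frac1k\langle p|Y|^2\rangle\ge\Big\langle(p+c)\Big(\frac{\operatorname{tr}Y}k\Big)^2\Big\rangle-c\ge\Big\langle2t_n-\frac{t_n^2}{p+c}\Big\rangle-c.$$

We combine this with (2.6), (2.7) and $L(v_n)=F(v_n)$. Uniformly in $p$,

$$f\le\big\langle\Psi_{v_n}(p)-2t_n+c+F(v_n)\big\rangle+o(1)\le\Big\langle\frac{2\rho b^2}{\sigma(v_n)}\Big\rangle+o(1)=2\rho b+o(1).$$

So the infimum is $2\rho b$, and it is not attained.

*Case II: Tensor model, $\sigma=\beta$.* Choose $\Sigma$ so that $F=b^2/\beta$ is strictly convex on it. Let $L$ interpolate $F$ as before, and put $f=\hat A_{NN}+\langle L(u)\rangle$. By (2.4) and (2.5), $\varphi>2b$ on $U_{\rm ad}$. By (2.6) and $A_{NN}\le\beta(v_n)$, we have $\limsup\varphi(v_n)\le2b$.

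*Case III: Tensor model, $\sigma=\alpha$.* Choose $\Sigma$ so that $\alpha$ is strictly convex on it, and let $L$ interpolate $\alpha$ at the end points. Let $\theta(x_1)$ be a non-constant affine function with values in $[0,1]$ on $\Omega$. Then $\bar\alpha=(1-\theta)\alpha(u_0)+\theta\alpha(u_1)$ has a constant slope $\gamma\ne0$. Take $g_1=x_1$ and $d_1\equiv\gamma$. The energy

$$W(A)=\min_{y-x_1\in H^1_0(\Omega)}\big\langle A\nabla y\cdot\nabla y+2\gamma(y-x_1)\big\rangle=\big\langle A\nabla y_1\cdot e_1+\gamma(y_1-x_1)\big\rangle$$

is affine in $S(A)$ and non-decreasing in $A$. For $f=\langle L(u)\rangle-W(A)$ we get

$$\varphi(u)=\langle L(u)\rangle-W(\alpha(u)I)\ge\langle L(u)-\alpha(u)\rangle\ge0.$$

The value zero would require that $\alpha(u)$ takes only two values and that $y_1=x_1$. The latter means $\partial_1\alpha(u)=\gamma$ in the sense of distributions, so the two requirements are incompatible.

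Now let $v_n=u_1$ where the fractional part of $nx_N$ is less than $\theta(x_1)$, and $v_n=u_0$ elsewhere. Then $\alpha(v_n)-\bar\alpha=\partial_N\Phi_n$, where $\Phi_n=n^{-1}\Phi(x_1,nx_N)$ and $\Phi$ is Lipschitz and periodic in its second argument. Thus

$$\partial_1\alpha(v_n)-\gamma=\partial_N\partial_1\Phi_n\to0\quad\text{in }H^{-1}(\Omega).$$

The temperatures for $\alpha(v_n)I$ therefore converge strongly to $x_1$ in $H^1(\Omega)$, and $\varphi(v_n)\to0$. □

### 2.5. The Characterization

**Theorem 2.9** (Existence Criterion)**.** *Let Assumption 2.1 hold, and let $k$ be given by (1.4). The following statements are equivalent.*

- *(a) Condition $(C_k)$ holds at every point of $U$ and in every direction.*
- *(b) For all loads, $Z$ is weakly-weakly inner semi-continuous.*
- *(c) For all loads and objectives, $\varphi$ is weakly lower semi-continuous on $\mathcal U$.*
- *(d) For all loads, objectives and admissible sets, problem (1.1) has a global solution.*

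In particular, these properties do not depend on the shape of $\Omega$, and load cases beyond the first $N-1$ make no difference.

*Proof.* Proposition 2.7 shows that (a) implies (b). The implication from (b) to (c) is [Herzog and Schmidt, 2011, Theorem 2.5 (b)]. Indeed, with $z_n$ as in Definition 2.2,

$$f(\bar u,\bar z)\le\liminf f(u_n,z_n)\le\liminf\varphi(u_n),$$

and one takes the supremum over $\bar z\in Z(\bar u)$. Since $U_{\rm ad}$ is weakly sequentially compact, (c) implies (d). Proposition 2.8 shows that (d) implies (a). □

## 3 Application to Models of Material Uncertainty

We consider three situations: a tolerance of prescribed relative width, a tolerance that depends on the temperature, and a tolerance caused by inexact implementation of the control.

### 3.1. Width of the Tolerance

Define the *contrast* and the *relative width* of a pair $(\alpha,\beta)$ by

$$q=\frac{\max_U\alpha}{\min_U\alpha},\qquad K=\max_U\frac\beta\alpha.$$

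**Theorem 3.1.** *Let $q>1$, and consider pairs $(\alpha,\beta)$ as in Assumption 2.1.*

- *(a) A pair with contrast $q$ and relative width $K$ satisfying $(C_0)$ exists if and only if $K>(1+q)^2/(4q)$.*
- *(b) Let $k\ge1$. Condition $(C_k)$ implies $\max_U\alpha\le\min_U\beta$, and hence $K\ge q$. Pairs satisfying $(C_k)$ exist for every $K>q$.*

*Proof.* (a): Consider the midpoint between a minimizer and a maximizer of $\alpha$. Since $\alpha$ and $1/\beta$ are concave and $1/\beta\ge1/(K\alpha)$, we have $1>\alpha/\beta\ge(1+q)^2/(4qK)$ at that point. Conversely, on $U=[0,1]$ take

$$\alpha=1-u+qu,\qquad \beta=\frac K{1-u+u/q}.$$

The product $(1-u+qu)(1-u+u/q)$ ranges over $[1,(1+q)^2/(4q)]$, so this pair has the required properties.

(b): Choose a minimizer $u_0$ of $\beta$ and a maximizer $u_1$ of $\alpha$ at the least possible distance. If they coincide, there is nothing to prove. Otherwise $\alpha'>0$ and $\beta'>0$ on the open segment from $u_0$ to $u_1$, because $\alpha$ is concave and $\beta$ is convex. There the function $c=(\alpha'\beta+\beta'\alpha)/(\alpha'+\beta')$ lies between $\alpha$ and $\beta$. By (2.3) and $\tilde\beta\ge\beta$,

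$$(\alpha'+\beta')^2c'=\beta'\big(\delta\alpha''+2(\alpha')^2\big)+\alpha'\big(-\delta\beta''+2(\beta')^2\big)\le0.$$

Passing to the end points gives $\alpha(u_1)\le\beta(u_0)$. Since $\min\beta\le K\min\alpha$, it follows that $K\ge q$.

If $\beta$ is constant, $(C_k)$ says that $(\beta-\alpha)^{1-2k}$ is concave. For $K>q$, take $U=[0,1]$ and $\beta\equiv K$, and let $(K-\alpha)^{1-2k}$ be affine with $\alpha(0)=1$ and $\alpha(1)=q$. □

The two models thus behave very differently. In the tensor model, the threshold for $K-1$ is $(q-1)^2/(4q)$, which is of second order in $q-1$. In the scalar model, existence for all data requires a conductivity that is compatible with every control.

**Remark 3.2.** *The dependence on $k$ is visible in simple cases. Let $U=[1,2]$, $\alpha=2-1/u$ and $\beta\equiv2$ in the scalar model. Then $(\beta-\alpha)^{1-2k}=u^{2k-1}$ is concave only for $k=1$. Problem (1.1) is always solvable in the plane, and always solvable for one load case in any dimension. For two load cases in three dimensions it can fail to have a solution.*

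### 3.2. Implicit Temperature Dependent Tolerances

Let $\ell=1$, and write $y_A$ for the temperature belonging to $A$. We now use the set

$$P_{\rm ad}(u)=\{A\in\mathcal M:\ \alpha(u,y_A)I\le A\le\beta(u,y_A)I\ \text{ a.e.}\},\tag{3.1}$$

with $A$ restricted to multiples of $I$ in the scalar model. For a boundary coefficient, [Herzog and Schmidt, 2011, Section 3.2] replaced a set of this kind by one or two fixed point iterates. For the leading coefficient we can treat the implicit set itself, without a smallness condition.

**Assumption 3.3.** *The functions $\alpha(\cdot,y)$ and $\beta(\cdot,y)$ satisfy (A2) for every $y\in\mathbb R$, with fixed $\lambda,\Lambda$. Both are Lipschitz in $y$, uniformly in $u\in U$.*

Let $\Theta$ be a measurable symmetric field with $0\le\Theta\le I$, scalar in the scalar model, and put

$$A^\Theta(u,y)=\alpha(u,y)(I-\Theta)+\beta(u,y)\Theta.$$

The map $y\mapsto y_{A^\Theta(u,y)}$ is continuous on $L^2(\Omega)$ and has relatively compact range. By Schauder's theorem it has a fixed point $y$, and then $A^\Theta(u,y)\in P_{\rm ad}(u)$. Every element of (3.1) arises in this way.

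**Theorem 3.4.** *Let $\ell=1$, let Assumptions 2.1 and 3.3 hold, and let $P_{\rm ad}$ be given by (3.1). Each of the statements (b) and (c) of Theorem 2.9 holds if and only if $\alpha(\cdot,y)$ and $\beta(\cdot,y)$ satisfy $(C_k)$ for every $y\in\mathbb R$. In that case, (1.1) has a global solution for all loads, objectives and admissible sets.*

*Proof.* As before, (b) implies (c), and (c) implies existence.

*Step 1: Freezing the temperature.* Assume $(C_k)$ for every $y$. Let $u_n\rightharpoonup\bar u$, $\bar A\in P_{\rm ad}(\bar u)$ and $\bar y=y_{\bar A}$. Apply Proposition 2.7 to the bounds $\alpha(u,\bar y(x))$ and $\beta(u,\bar y(x))$. This gives fields $B_n=A^{\Theta_n}(u_n,\bar y)$ with $S(B_n)\rightharpoonup S(\bar A)$. Write $\eta_n=y_{B_n}$ and $\omega_n=\min\{|\eta_n-\bar y|,1\}$.

Let $T(s)=\int_0^s\min\{|t|,1\}^2\,dt$. Testing the equation for $\eta_n$ with $T(\eta_n-\bar y)\in H^1_0(\Omega)$ gives

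$$\lambda\int_\Omega\omega_n^2|\nabla\eta_n|^2\le\int_\Omega\omega_n^2\,B_n\nabla\eta_n\cdot\nabla\bar y-\int_\Omega d_1(x,\eta_n)\,T(\eta_n-\bar y).$$

The right-hand side tends to zero, because $\omega_n^2\nabla\bar y$ and $T(\eta_n-\bar y)$ tend to zero in $L^2$. Hence $\varepsilon_n:=\|\omega_n\nabla\eta_n\|_{L^2}+1/n\to0$.

*Step 2: Releasing the temperature.* Let $y_n$ be a fixed point for $\Theta_n$ and $u_n$. Put $A_n=A^{\Theta_n}(u_n,y_n)\in P_{\rm ad}(u_n)$ and $w_n=y_n-\eta_n$. Then $|A_n-B_n|\le C(|w_n|+\omega_n)$.

We adapt the logarithmic estimate known from comparison principles for quasilinear equations, see [Gilbarg and Trudinger, 1983, Chapter 10]. Subtract the equations for $y_n$ and $\eta_n$, and test with $\int_0^{w_n}(|s|+\varepsilon_n)^{-2}\,ds$. The term containing $d_1$ is non-negative. With $G_n=|\nabla w_n|/(|w_n|+\varepsilon_n)$ we obtain

$$\lambda\|G_n\|_{L^2}^2\le C\int_\Omega\frac{|w_n|+\omega_n}{|w_n|+\varepsilon_n}\,|\nabla\eta_n|\,G_n\le C\big(\|\nabla\eta_n\|_{L^2}+1\big)\|G_n\|_{L^2}.$$

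So $\log(1+|w_n|/\varepsilon_n)$ is bounded in $H_0^1(\Omega)$. As $\varepsilon_n\to0$, this forces $w_n\to0$ in measure. Therefore $\|A_n-B_n\|_{L^1}\to0$, and Lemma 2.3 gives $S(A_n)\rightharpoonup S(\bar A)$. This proves (b).

*Step 3: Necessity.* Suppose that $(C_k)$ fails at the temperature $y_0$. Take $g_1,d_1,f$ from Proposition 2.8 for the bounds $\alpha(\cdot,y_0)$ and $\beta(\cdot,y_0)$. The resulting value function $\varphi_0$ is finite and not weakly lower semi-continuous. For these data, the maximum principle bounds $\|y_A\|_{L^\infty}$ uniformly on $\mathcal M$. Moreover, $A\mapsto f(u,S(A))$ is Lipschitz in the $L^\infty$ norm, uniformly in $u$.

Now use (3.1) with the data $y_0+\varepsilon g_1$ and $\varepsilon d_1$ and the objective $(u,y,j)\mapsto f(u,(y-y_0)/\varepsilon,j/\varepsilon)$. The objective value of each $A$ is unchanged, and all temperatures lie within $O(\varepsilon)$ of $y_0$. Compare fields with the same $\Theta$. This shows that (3.1) and the frozen uncertainty set have Hausdorff distance $O(\varepsilon)$ in $L^\infty$, uniformly in $u$.

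The value functions $\varphi_\varepsilon$ thus converge uniformly to $\varphi_0$. Uniform limits preserve weak lower semi-continuity, so some $\varphi_\varepsilon$ violates (c). □

### 3.3. Inexact Implementation of a Material Law

Let $U=[u_a,u_b]$, and let $\sigma$ be a positive $C^2$ function on $[u_a-p_\delta,u_b+p_\delta]$ with $\sigma'>0$. Suppose the realized conductivity is $\sigma(u+p)I$, where $|p|\le p_\delta$ almost everywhere. One may additionally require $u_a\le u+p\le u_b$, as in [Herzog and Schmidt, 2011, Remark 3.10]. The next result shows that such errors do not restore existence, whatever the law $\sigma$, as long as they are smaller than half the control range.

**Corollary 3.5.** *Let $N\ge2$ and $0<2p_\delta<u_b-u_a$. With or without the additional requirement, there are loads, an affine objective and constant control bounds within $U$ for which (1.1) has no solution. The same holds for the tensor model with the same intervals.*

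*Proof.* The end points $\alpha,\beta$ of the interval of realized conductivities are $C^2$ away from at most two points. Choose $v\in(u_a+p_\delta,u_b-p_\delta)$ such that $v\pm p_\delta$ avoid these points. Then $\alpha(u)=\sigma(u-p_\delta)$ near $v+p_\delta$, and $\beta(u)=\sigma(u+p_\delta)$ near $v-p_\delta$.

If $(C_k)$ held at both points, we would have $\sigma''(v)\le0$ and $(1/\sigma)''(v)\le0$. The second inequality means $\sigma\sigma''\ge2(\sigma')^2>0$ at $v$, which contradicts the first. So $(C_k)$ fails at one of the two points, and Proposition 2.8 applies on a small interval around it. □

## References

G. Allaire. *Shape Optimization by the Homogenization Method.* Springer, New York, 2002.

G. Allaire and C. Dapogny. A linearized approach to worst-case design in parametric and geometric shape optimization. *Mathematical Models and Methods in Applied Sciences*, 24:2199–2257, 2014.

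A. Alphonse, P. Kunštek, and M. Vrdoljak. Optimal design with uncertainties: a risk-averse approach. arXiv:2602.19869, 2026.

L. Boccardo and F. Murat. Homogénéisation de problèmes quasi-linéaires. In *Studio di problemi-limite della analisi funzionale.* Pitagora, Bologna, 1982.

A. Braides, G. Dal Maso, and C. Le Bris. A closure theorem for Γ-convergence and H-convergence with applications to non-periodic homogenization. arXiv:2402.19031, 2024.

A. Cherkaev and E. Cherkaeva. Stable optimal design for uncertain loading conditions. In *Homogenization*, pages 193–213. World Scientific, 1999.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin, second edition, 1983.

J. Greifenstein and M. Stingl. Topology optimization with worst-case handling of material uncertainties. arXiv:1812.04906, 2018.

R. Herzog and F. Schmidt. Weak lower semi-continuity of the optimal value function and applications to worst-case robust optimal control problems. Preprint, Chemnitz University of Technology, 2011.

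W. W. Hogan. Point-to-set maps in mathematical programming. *SIAM Review*, 15:591–603, 1973.

B. Li and H. Lou. Cesari-type conditions for semilinear elliptic equation with leading term containing controls. *Mathematical Control and Related Fields*, 1:41–59, 2011.

K. A. Lurie and A. V. Cherkaev. Exact estimates of conductivity of composites formed by two isotropically conducting media taken in prescribed proportion. *Proceedings of the Royal Society of Edinburgh A*, 99:71–87, 1984.

F. Murat. Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients. *Annali di Matematica Pura ed Applicata*, 112:49–68, 1977.

F. Murat and L. Tartar. Calcul des variations et homogénéisation. In *Les méthodes de l'homogénéisation: théorie et applications en physique.* Eyrolles, Paris, 1985.

U. Raitums. The extension of extremal problems connected with a linear elliptic equation. *Soviet Mathematics Doklady*, 19:1342–1345, 1978.

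L. Tartar. Estimations fines des coefficients homogénéisés. In *Ennio De Giorgi Colloquium.* Pitman, Boston, 1985.

L. Tartar. Remarks on the homogenization method in optimal design problems. In *Homogenization and Applications to Material Sciences.* Gakkōtosho, Tokyo, 1995.

L. Tartar. *The General Theory of Homogenization.* Springer, Berlin, 2009.
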